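# Online Portfolio Selection with ML Predictions: Two Guarantees from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

An investor who acts on forecasts wants to profit when they are right and survive when they are wrong. Zhang, Zhao and Zomaya showed that their *Rebalanced Arithmetic Mean* portfolio (RAM) on $m$ assets does both. It never falls below the geometric mean of the market, and with perfect predictions it earns at least $1/m$ of the hindsight optimum. We give a shorter proof in which both guarantees are cases of one telescoping identity, obtained by taking either the geometric mean or the maximum of the two sides of the update rule. The proof never follows an individual weight through time. It covers every prediction sequence, and it proves the second guarantee under the stated hypothesis $\eta_n=1$, which is weaker than correctness of all rankings.

## 1 Introduction

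Online portfolio selection asks an investor to divide capital among several assets, period after period, before seeing their returns. A forecast can guide this choice, but its errors compound along with its successes. The analysis of a forecast-driven strategy therefore has two tasks: (i) to bound the loss under arbitrary advice, and (ii) to certify the gain under accurate advice.

**Literature review.** Worst-case portfolio guarantees include Cover's universal portfolio [1], which dominates the value line index, and the multiplicative updates of Helmbold et al. [2]. Zhang, Zhao and Zomaya [3] brought ranking predictions into this setting. The algorithm and the main theorem below are theirs. More recently, MohammadpourAzari et al. [4] studied untrusted predictions with a different controller and benchmark.

The only earlier proof of the theorem that we know is the one in [3], which treats the two guarantees separately. For perfect predictions, it shows that the order of all the weights is preserved, expands each weight back to the first period, and sums the expansions to solve for the wealth. For adversarial predictions, it passes to coordinates that move with the weights, expands again, and applies the arithmetic-geometric mean (AM-GM) inequality. We keep from [3] the use of AM-GM and the observation that each return meets exactly one weight.

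Our tools are classical. The geometric mean of the weights is, up to a logarithm, the relative entropy from the uniform portfolio, and relative entropy is the potential used in [2]. Pal and Wong [5, Section 3] telescope it along market weights, in a discrete version of Fernholz's master equation [6]. Bounding a total weight below by one component is familiar from Littlestone and Warmuth [7]. Our treatment of ties is the usual exchange proof of the rearrangement inequality [8, Theorem 368]. These precedents suggest a question:

*Can one potential argument deliver both guarantees of RAM?*

**Problem statement.** There are $m$ assets and $n$ periods. In period $i$, an oracle announces a permutation $\sigma(i)$ of $\{1,\dots,m\}$, where $\sigma(i)_k$ is the asset predicted to rank $k$-th. The investor chooses nonnegative weights summing to one, and the returns $\mathbf x(i)$ are then revealed. As in [3], returns are strictly positive and otherwise arbitrary, and the initial wealth is $1$.

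We write $y_k(i)=x_{\sigma(i)_k}(i)$ for the returns in predicted order, $\mathbf v^\downarrow$ for $\mathbf v$ sorted in non-increasing order, and $\odot$ for the coordinatewise product. A ranking is *correct* if $\mathbf y(i)=\mathbf x^\downarrow(i)$. Put

$$G(\mathbf v)=\Big(\prod_{j=1}^m v_j\Big)^{1/m},\qquad M(\mathbf v)=\max_j v_j .$$

The value line index and the hindsight optimum are

$$S_n^{\rm GM}=\prod_{i=1}^n G(\mathbf x(i)),\qquad S_n^{\rm OPT}=\prod_{i=1}^n M(\mathbf x(i)). \tag{1}$$

**Our contribution.** We prove [3, Theorem 2.1] at full strength, using no outside result except AM-GM. A single scalar identity replaces the order-preservation step, the moving coordinates and both recursive expansions. As a by-product, Appendix A uses the same identity to find the optimal trade-off between the two benchmarks in (1).

## 2 Potentials for portfolios with predictions

**Using the benchmark as the potential.** Each benchmark in (1) applies a symmetric function to the returns and multiplies over time. We apply that same function to the investor's weights. Predictions act only by permuting the weights, and a symmetric function is unaffected by this, so we never need to record where a weight goes.

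### 2.1 Rebalanced arithmetic mean

**Algorithm 1** (RAM [3]). Start from $\mathbf b(1)=(1/m,\dots,1/m)$. For $i=1,\dots,n$:

1. Receive $\sigma(i)$. Rearrange $\mathbf b(i)$ into the portfolio $\mathbf p(i)$ that gives the $k$-th largest weight to asset $\sigma(i)_k$.
2. Receive $\mathbf x(i)$ and earn the factor $R(i)=\mathbf p(i)\cdot\mathbf x(i)=\mathbf b^\downarrow(i)\cdot\mathbf y(i)$.
3. Define the next weights by
$$R(i)\,\mathbf b(i+1)=\mathbf p(i)\odot\mathbf x(i). \tag{2}$$

Every $\mathbf b(i)$ is positive and sums to one. The final wealth and the error measures of [3] are

$$S_n^{\rm RAM}=\prod_{i=1}^n R(i),\qquad \eta(i)=\frac{\mathbf b^\downarrow(i)\cdot\mathbf x^\downarrow(i)}{R(i)},\qquad \eta_n=\prod_{i=1}^n\frac1{\eta(i)} .$$

**Why the argument works.** Think of the wealth as $m$ piles of money. However the piles are assigned to assets, their product is multiplied by the product of the returns. If the largest pile sits on the best asset, it is multiplied by the largest return. Both facts are instances of the multiplicative rule (5) below.

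**Theorem 2.1** (Zhang, Zhao and Zomaya [3]). *For every sequence of positive returns and every sequence of predictions, Algorithm 1 satisfies the following.*

1. *Worst-case guarantee:*
$$S_n^{\rm RAM}\ \ge\ S_n^{\rm GM}. \tag{3}$$
2. *Best-case guarantee: if $\eta_n=1$, then*
$$S_n^{\rm RAM}\ \ge\ \frac1m\,S_n^{\rm OPT}. \tag{4}$$

*Proof.* Let $\Phi$ be $G$ or $M$. In either case $\Phi$ is invariant under permutations, and $\Phi(t\mathbf v)=t\,\Phi(\mathbf v)$ for $t>0$. Suppose that in every period

$$\Phi\big(\mathbf p(i)\odot\mathbf x(i)\big)=\Phi(\mathbf p(i))\,\Phi(\mathbf x(i)). \tag{5}$$

Applying $\Phi$ to (2) gives $R(i)\,\Phi(\mathbf b(i+1))=\Phi(\mathbf b(i))\,\Phi(\mathbf x(i))$, which telescopes to

$$S_n^{\rm RAM}=\frac{\Phi(\mathbf b(1))}{\Phi(\mathbf b(n+1))}\ \prod_{i=1}^n\Phi(\mathbf x(i)). \tag{6}$$

For $\Phi=G$, condition (5) always holds. By AM-GM, $G(\mathbf b(n+1))\le 1/m=G(\mathbf b(1))$, so (6) gives (3).

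For $\Phi=M$, we have $M(\mathbf b(1))=1/m$ and $M(\mathbf b(n+1))\le1$, so (6) gives (4) once (5) is checked. Condition (5) holds whenever some asset has both a largest weight and a largest return. Under a correct ranking, $\sigma(i)_1$ is such an asset.

It remains to find such an asset when we know only that $\eta_n=1$. Fix a period, omit its index, and let $\mathbf q$ be any rearrangement of $\mathbf b$ that maximizes $\mathbf q\cdot\mathbf x$. No pair has $q_j>q_k$ and $x_j<x_k$, since exchanging the two weights would gain $(q_j-q_k)(x_k-x_j)>0$. Listing the assets by decreasing weight, with ties broken by decreasing return, therefore sorts both $\mathbf q$ and $\mathbf x$. So the maximum is $\mathbf b^\downarrow\cdot\mathbf x^\downarrow$, and the first asset listed has both a largest weight and a largest return. In particular, every $\eta(i)\ge1$. Hence $\eta_n=1$ forces every $\eta(i)=1$, which says that every $\mathbf p(i)$ is such a maximizer $\mathbf q$. $\square$

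The last paragraph has no counterpart in [3], whose proof of (4) assumes correct rankings. It is needed for the theorem as stated, because tied weights allow $\eta(i)=1$ under an incorrect ranking. For example, $\eta(1)=1$ whatever the oracle announces. The proof of (3) in [3] is written for the reversed ranking, although it adapts to any other. Here the ranking does not enter the proof of (3) at all.

## 3 Illustrative study

Identity (6) also gives the exact slack in each guarantee. Equality holds in (3) precisely when the final weights are uniform. When $\eta_n=1$, the wealth exceeds the bound (4) by the factor $1/M(\mathbf b(n+1))$.

Table 1 illustrates this for $m=n=2$, $\mathbf x(1)=(4,1)$ and $\mathbf x(2)=(1,4)$, where $S_2^{\rm GM}=4$ and $S_2^{\rm OPT}=16$.

Table 1: Exact outcomes on a two-period market.

| Rankings in periods 1, 2 | $\eta_2$ | $\mathbf b(3)$ | $G(\mathbf b(3))$ | $S_2^{\rm RAM}$ |
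|---|---|---|---|---|
| correct, correct | $1$ | $(1/17,\,16/17)$ | $4/17$ | $17/2$ |
| incorrect, correct | $1$ | $(1/17,\,16/17)$ | $4/17$ | $17/2$ |
| either, incorrect | $8/17$ | $(1/2,\,1/2)$ | $1/2$ | $4$ |

The second row has $\eta_2=1$ despite an incorrect ranking, and the third attains (3). The constant in (4) is also sharp. Returns $(4,1,\dots,1)$ in every period, correctly ranked, give $S_n^{\rm RAM}=(4^n+m-1)/m$, while $S_n^{\rm OPT}=4^n$.

## 4 Conclusion

Both guarantees of RAM follow from applying the function that defines each benchmark to the update rule. The geometric mean gives the worst-case bound, and the maximum gives the best-case bound. Like the original analysis, this one assumes that there are no transaction costs.

## A Technical appendix

This appendix is not used in the proof of Theorem 2.1. The conclusion of [3] asks for the optimal consistency–robustness trade-off, and whether RAM attains it. We answer this for deterministic strategies and the benchmarks in (1). Call a strategy *$r$-robust* if its wealth is always at least $rS_n^{\rm GM}$. Call it *$c$-consistent* if its wealth is at least $cS_n^{\rm OPT}$ whenever all rankings are correct.

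**Proposition A.1** (Optimal trade-off). *Let $m\ge2$, $n\ge1$ and $1/m\le c<1$. The largest robustness of a $c$-consistent deterministic online strategy is*

$$\rho(c)=m\left[c\left(\frac{1-c}{m-1}\right)^{m-1}\right]^{1/m}.$$

*In particular, the pair $(c,r)=(1/m,1)$ achieved by RAM is Pareto-optimal.*

*Proof.* The derivation of (6) works for any positive starting weights. Start Algorithm 1 from $\mathbf b(1)=\big(c,\frac{1-c}{m-1},\dots,\frac{1-c}{m-1}\big)$. Then (6) gives consistency $M(\mathbf b(1))=c$ and robustness $m\,G(\mathbf b(1))=\rho(c)$.

Conversely, take a $c$-consistent, $r$-robust strategy. Announce the ranking $(1,\dots,m)$ throughout, and let all returns after the first period equal $1$. If $\mathbf q$ is the first portfolio, the final wealth is $\mathbf q\cdot\mathbf x(1)$. We use two choices of $\mathbf x(1)$.

- For $\mathbf x(1)=(1,\varepsilon,\dots,\varepsilon)$ with $0<\varepsilon<1$, all rankings are correct. Letting $\varepsilon\to0$ gives $q_1\ge c$.
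- For $x_j(1)=1/(q_j+\varepsilon)$, the wealth is at most $m$, so $r\le m\prod_j(q_j+\varepsilon)^{1/m}$. Letting $\varepsilon\to0$ and applying AM-GM to $q_2,\dots,q_m$ gives $r\le m\,G(\mathbf q)\le\rho(q_1)$.

The derivative of $t(1-t)^{m-1}$ is $(1-t)^{m-2}(1-mt)$, so $\rho$ is strictly decreasing on $[1/m,1]$. Hence $r\le\rho(c)$.

Finally, $\rho(1/m)=1$, so consistency above $1/m$ forces robustness below $1$. Robustness above $1$ is impossible, as the market with all returns equal to $1$ shows. $\square$
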